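# Quantifying the cost of consistency in concept learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haussler's greedy algorithms run in polynomial time and fit the sample exactly with a concept of the same form as the target. We determine how many observations such learners need, including the leading constant. Fix an error $\epsilon<1/2$, put $\lambda=\ln\frac1{1-\epsilon}$, and let the size $s$ of the target grow.

For internal disjunctive concepts on $n$ nominal attributes whose values are long strings, with $s^{\Omega(1)}\le n=o(s)$, the greedy algorithm needs $(1+o(1))\,s\ln s/\epsilon$ observations. A new algorithm needs at most $(1+o(1))\,s\ln s/(e\lambda)$. Unless NP = RP, no such learner has a smaller constant, although the Vapnik-Chervonenkis dimension is only $\Theta(s)$.

For pure conjunctive concepts with $n/s\to\infty$ and $n\le s^{O(1)}$, the greedy algorithm needs at most $(1+o(1))\,s\ln(n/s)\ln\ln(n/s)/\lambda$ observations. Unless NP = RP, this too is optimal among such learners. The factors $\ln s$ and $\ln\ln(n/s)$ disappear if either exact fit or polynomial time is given up.

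**Introduction**

In [H86], Haussler showed that a smallest hypothesis consistent with a sample is NP-hard to find, and replaced it with the larger one produced by greedy set cover. His sample bounds became worse as a result, and he suggested that convergence rate may have to be traded against computational efficiency. Hardness of minimization does not establish such a trade-off, because a large hypothesis can still be accurate. We show that the trade-off is real and compute it.

We use Valiant's model [V84]. A learner receives independent observations, labelled by a target concept of size at most $s$ on $n$ attributes. Throughout, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$ are fixed, $\lambda=\ln\frac1{1-\epsilon}$, $s\to\infty$, and $n=n(s)$ is computable in time polynomial in $s$. The *sample size* $m_{\mathcal A}(s)$ of a learner $\mathcal A$ is the least number of observations from which it attains error at most $\epsilon$ with probability at least $1-\delta$, for every permitted choice of attributes, target and distribution.

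We call a learner, possibly randomized, *admissible* if it has three properties.

1. It runs in time polynomial in $s$, $n$ and the length of its input.
2. Its hypothesis is consistent with the sample.
3. Its hypothesis is written in the same form as the target, e.g. as a conjunction. No limit is placed on its size other than the running time.

The results are as follows. The last two columns omit factors $1+o(1)$.

| Concepts | Dimension | Greedy algorithm | Best admissible learner |
|---|---|---|---|
| pure conjunctive, pure disjunctive, or internal disjunctive on linear attributes | $(1+o(1))s\log_2a$ | at most $\dfrac{s\ln a\,\ln\ln a}{\lambda}$ | $\dfrac{s\ln a\,\ln\ln a}{\lambda}$ |
| internal disjunctive on nominal attributes | $\Theta(s)$ | $\dfrac{s\ln s}{\epsilon}$ | $\dfrac{s\ln s}{e\lambda}$ |

In the first row, $a$ is defined in (1) below and is $n/s$ for conjunctions. We assume there that $a\to\infty$ and $n\le s^{O(1)}$. In the second row, $s^{\Omega(1)}\le n=o(s)$ and the values are strings of $s$ bits. The lower bounds in the last column assume NP $\ne$ RP and hold for infinitely many $s$. Everything else is unconditional.

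Thus, among admissible learners, Haussler's Algorithm 2 cannot be improved by any constant factor. His Algorithm 3 on nominal attributes can be improved by the factor $e\lambda/\epsilon$, which is about $e$ for small $\epsilon$, and by no more.

For fixed $\epsilon$ and $\delta$, the bound in [H86] is $O(s\log(sn)\log^2(s\log n))$. It is $O(s\log^2(sn))$ in [H88], and $O(s\log n\,(\log s+\log\log n))$ for Boolean conjunctions in [KV94]. To our knowledge, the best earlier lower bound for admissible learners was the general one, linear in the dimension [EHKV89]. Related hardness results for learning [PV88], [H88], [KST23] restrict the size of the hypothesis and let $\epsilon$ tend to zero. Gaps between efficient and unrestricted sample size are known for specially constructed classes, under cryptographic assumptions [DGR99], [S00] and from NP-hardness [BKST25]. Those gaps hold for arbitrary hypotheses. Ours need property 3, since Boolean conjunctions can be learned at the optimal order with threshold hypotheses [L88].

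## 1. Measuring the bias

An attribute has a finite set of values, which may be very large. An *elementary term* confines a *linear* attribute to an interval, or a *tree-structured* attribute to the leaves below one node. A *nominal* attribute has a tree of depth one. A *compound term* is a union of elementary terms on one attribute.

A *pure conjunctive* concept is an intersection of elementary terms, and a *pure disjunctive* concept is a union of them. An *internal disjunctive* concept is an intersection of compound terms. The *size* of a concept is the number of elementary terms in it. Two terms on the same attribute can be intersected without increasing the total size.

We write $C_\wedge$ and $C_\vee$ for the two pure classes, with attributes of any type. We write $C_{\rm lin}$ and $C_{\rm nom}$ for the internal disjunctive classes on linear and on nominal attributes. Put

$$
(1)\qquad a_S=\begin{cases}\max(1,\,n/S)&\text{for }C_\wedge,\\ n&\text{for }C_\vee,\\ \max(n/S,\ \min(n,S))&\text{for }C_{\rm lin},\end{cases}\qquad\quad a=a_s .
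$$

Let $\Pi_S(M)$ be the largest number of subsets of $M$ instances that concepts of size at most $S$ can pick out. Let $d$ be the Vapnik-Chervonenkis dimension [VC71] of the concepts of size at most $s$. Both are maximized over the choice of attributes.

**Theorem 1.** For $C_\wedge$, $C_\vee$ and $C_{\rm lin}$,

$$(2)\qquad \Pi_S(M)\le a_S^{\,S}\,e^{7S}(1+M/S)^{5S},$$

and $d=(1+o(1))\,s\log_2a$ if $a\to\infty$. For $C_{\rm nom}$, $s\le d=O(s+n)$.

*Proof.* Number the instances. Sort them by each attribute, using the left-to-right order of the leaves for a tree and breaking ties by number. Every elementary term then picks out a contiguous block.

Consider a conjunction on $k$ specified attributes. Go through these attributes in order, recording how many instances not yet rejected are cut from the low end and from the high end. These $2k$ numbers sum to at most $M$ and determine the subset. There are at most $\binom{M+2k}{2k}$ records.

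Next consider a union of $j$ blocks on $k$ specified attributes. Take the lowest numbered instance of the union not yet removed, and a block containing it. Record the attribute of the block and the numbers of its remaining instances on either side of the chosen one. Remove the block and repeat. There are at most $j$ rounds. The chosen instances increase in number, so only their set need be recorded. There are therefore at most $\binom{M+j}{j}k^j\binom{M+2j}{2j}$ subsets.

The second count, with $k=n$, handles $C_\vee$. A concept in $C_{\rm lin}$ on $k$ attributes is a conjunction of $k$ intervals with at most $S-k$ blocks removed, so for it we use both counts. In every case the binomial coefficients involving $M$ have product at most $(e(1+M/S))^{5S}$. Also

$$\binom nk\le (n/S)^k(eS/k)^k\le (n/S)^ke^S .$$

Summing over $k\le\min(n,S)$ gives (2). Taking $S=s$ and $M=d$ gives the upper bound on $d$.

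For the lower bounds, take $s$ groups of $b=\lfloor\log_2a\rfloor$ instances. For $C_\wedge$, as in [L88], give each subset of each group a Boolean attribute that indicates it. For $C_\vee$, take one attribute $A_T$ for each $T\subseteq\{1,\dots,b\}$. The $i$th instance of group $g$ has $A_T=g$ if $i\in T$, and $A_T=0$ otherwise. In both cases one term per group produces any labelling.

For $C_{\rm lin}$, use the first construction if $a=n/s$. Otherwise use the second with at most $n'=\lfloor a/\ln a\rfloor=o(s)$ attributes and $s-n'$ groups. The complements of the resulting disjunctions have size at most $s$.

Finally, a nonempty subset picked out by a concept in $C_{\rm nom}$ is determined by the attributes restricted and by at most $s$ of its members, one for each listed value that occurs in it. Hence $\Pi_s(M)\le1+2^n\binom{M+s}{s}$ and $d=O(s+n)$. A single attribute gives $d\ge s$. $\square$

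We record a standard consequence. For every learner and all large $d$,

$$(3)\qquad m_{\mathcal A}(s)>(1/2-\epsilon)\,d .$$

Indeed, take the uniform distribution and random labels on a shattered set. A smaller sample leaves at least a fraction $1/2+\epsilon$ unseen. With probability $1-o(1)$, the error is then at least $1/4+\epsilon/2-o(1)>\epsilon$.

We now recall the algorithms of [H86]. A term is *dominating* if it accepts all positive observations.

- Algorithm 2 repeatedly adds the most specific dominating elementary term of some attribute, chosen to reject the most remaining negative observations.
- Its dual, for $C_\vee$, adds an elementary term that accepts no negative observation and the most remaining positive ones.
- Algorithm 3 adds the dominating compound term with the best ratio of newly rejected observations to size.

When Algorithm 3 returns to an attribute, we intersect the old and new terms, since discarding the old one could readmit negative observations.

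**Theorem 2.** Suppose $a\to\infty$. Algorithm 2 on $C_\wedge$, its dual on $C_\vee$, and Algorithm 3 on $C_{\rm lin}$ have sample size at most $(1+o(1))\,s\ln a\,\ln\ln a/\lambda$.

*Proof.* Fix $\gamma>0$, and let $B=s\ln a\,\ln\ln a$ and $m=\lceil(1+\gamma)B/\lambda\rceil$.

When $r$ observations remain to be covered, comparison with the target shows that some available term has gain/size ratio at least $r/s$. Some term also has ratio at least $1/2$. This is clear for the pure classes, and in $C_{\rm lin}$ one value can be excluded by a term of size two. Charging the size of each chosen term to the observations it covers, as in [C79], bounds the size of the hypothesis by

$$\sum_{r=1}^m\min(2,s/r)\le s\,(2+\ln(m/s))=(1+o(1))\,s\ln\ln a .$$

Let $S$ be this bound, rounded up.

We use symmetrization with a long second sample, as in [SAB93]. Fix a small $\eta>0$ and a large integer $t$ such that $\epsilon'=(\epsilon-\eta)t/(t+1)$ satisfies $\ln\frac1{1-\epsilon'}>\lambda/(1+\gamma/2)$. By Chebyshev's inequality, a hypothesis with error above $\epsilon$ errs on at least $(\epsilon-\eta)tm$ of $tm$ new observations with probability at least $1/2$. Under a random permutation of all $(t+1)m$ observations, a fixed set of that many errors avoids the first $m$ places with probability at most $(1-\epsilon')^m$. The algorithm therefore fails with probability at most

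$$2\,\Pi_S((t+1)m)\,(1-\epsilon')^m .$$

Since $a_S\le aS/s$, inequality (2) gives $\ln\Pi_S((t+1)m)\le(1+o(1))B$. The failure probability tends to zero. $\square$

## 2. Quantifying the cost of consistency

Our lower bounds have two parts. Hardness of set cover forces an efficient consistent learner to use many terms. We then choose the distribution so that nearly every term it uses adds a definite amount of error.

For the first part we use two published results. A *projection game* is a bipartite graph with sides $V,W$, label sets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. Its *value* is the largest fraction of edges $e=(v,w)$ for which, in one labelling, $\pi_e$ sends the label of $v$ to that of $w$.

(i) [MR10], in the biregular form stated in [M15]. There is a constant $c$ with the following property. For $1/\mathrm{polylog}\,N\le\rho\le1/2$, a 3SAT formula of size $N$ can be converted into a biregular projection game with $N^{O(1)}$ edges and label sets of size at most $\exp(\rho^{-c})$. The time is polynomial in $N$ and the number of labels. The value is $1$ if the formula is satisfiable and at most $\rho$ otherwise.

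(ii) [DS14, Corollary 1.3]. The $t$-fold parallel repetition of a projection game of value at most $\rho$ has value at most $(4\rho)^{t/4}$.

The next lemma adapts the set cover reduction of [F98] and [M15].

**Lemma 1.** Fix $\eta\in(0,1)$. There are constants $C,D,L_0$ such that the following holds. From a formula of large size $N$ and a number $L$ with $L_0\le L\le\ln^2N$, one can construct in polynomial time a set of *indices* $\{1,\dots,D\}\times V\times\Sigma$ and a sampler for a random set $E$ of indices. Writing $k=D|V|$, we have $k\le N^C$, $|\Sigma|\le e^{\sqrt L}$, and:

(a) Members of $E$ with the same first coordinate have the same second coordinate.

(b) If the formula is satisfiable, some family of $k$ indices always meets $E$.

(c) If it is not, every family of at most $kL$ indices misses $E$ with probability at least $e^{-(1+\eta)L}$.

Moreover, $k$ can be replaced by any multiple of itself, at a cost in time polynomial in that multiple.

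*Proof.* Apply (i) with $\rho=L^{-1/(3c)}$ and then (ii) with $t=\lceil36c\rceil$. This gives a biregular game of polynomial size with at most $e^{\sqrt L}\le N$ labels on each side. Its value is either $1$ or $O(L^{-3})$. Disjoint copies of a game have the same value, which will give the last assertion.

Choose $D$ with $D/(D-1)\le1+\eta/4$. Pick a uniform $w\in W$, independent uniform edges $e_i=(v_i,w)$ at $w$ for $1\le i\le D$, and a uniform function $f:\Sigma'\to\{1,\dots,D\}$. Let

$$E=\{(i,v_i,x): f(\pi_{e_i}(x))=i\}.$$

Property (a) is immediate. For (b), take a labelling of value $1$ and all indices $(i,v,\text{label of }v)$. This family meets $E$ at $i=f(\text{label of }w)$.

For (c), let $|F|\le kL$. Put $F_{i,v}=\{x:(i,v,x)\in F\}$ and $T=\sum_i|F_{i,v_i}|$. Each $v_i$ is uniform, so $\mathbf E\,T\le DL$. By Markov's inequality, $T\le(1+\eta/3)DL$ with probability at least $\eta/4$.

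Say that $i\ne j$ *collide* if $\pi_{e_i}(F_{i,v_i})$ meets $\pi_{e_j}(F_{j,v_j})$. Label each $v$ with a random member of $F_{i,v}$. Label each $w$ by choosing a random edge $(v',w)$ and projecting a random member of $F_{j,v'}$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least

$$(2DL)^{-2}\Pr[\,i,j\text{ collide and }T\le2DL\,].$$

The probability on the right is therefore $O(1/L)$. So with probability at least $\eta/8$ there is no collision and $T\le(1+\eta/3)DL$.

In that event, $F$ misses $E$ provided $f$ avoids one specified value at each of at most $T$ labels. This has probability at least

$$(1-1/D)^T\ge e^{-T/(D-1)}\ge e^{-(1+2\eta/3)L}.$$

Property (c) follows when $L_0$ is large. $\square$

Both lower bounds turn a learner into a satisfiability test in the same way. We define a distribution in which an observation is, with probability $\eta$, a *covering observation* that encodes a fresh copy of $E$. Otherwise it is a *background observation*. Every hypothesis will *name* a family of indices. Given $m_1\le m_0$, the test is as follows.

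1. Draw $m_0$ observations.
2. For each $m$ from $m_1$ to $m_0$, run the learner on the first $m$ of them, stopping it at its polynomial time bound.
3. Accept if some hypothesis names at most $kL$ indices that together meet every $E$ among the first $m_1$ observations.

By (c) and a union bound over families, an unsatisfiable formula is accepted with probability at most

$$(4)\qquad 2^{k|\Sigma|}\exp\!\big(-\eta\,m_1e^{-(1+\eta)L}\big).$$

Suppose that (4) is $o(1)$, that satisfiable formulas are accepted with probability at least $1-\delta-o(1)$, and that the test takes polynomial time. Then NP $\subseteq$ BPP, and hence NP = RP. Rounding the sampling probabilities to polynomially many bits changes these estimates by $o(1)$.

Given $\gamma\in(0,1)$, we always take a rational $\eta<1/6$ so small that

$$(5)\qquad (1-\eta)\left(1-\exp\Big(-\frac{1-6\eta}{1-\gamma}\,\lambda\Big)\right)>\epsilon .$$

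This is possible because $1-e^{-\lambda}=\epsilon$.

**Theorem 3.** Suppose $a\to\infty$ and $n\le s^{O(1)}$, and fix $\gamma\in(0,1)$. If an admissible learner for $C_\wedge$, $C_\vee$ or $C_{\rm lin}$ has sample size at most $(1-\gamma)\,s\ln a\,\ln\ln a/\lambda$ for all large $s$, then NP = RP.

*Proof.* Given a formula of size $N$, let $s$ be a large fixed power of $N$. Let $m_0$ be the stated bound, rounded down, and put

$$m_1=\lfloor(1/2-\epsilon)s\ln a\rfloor,\qquad L=(1-2\eta)\ln\ln a .$$

By Theorem 1 and (3), the learner's sample size $m$ lies between $m_1$ and $m_0$. Apply Lemma 1, arranging that $(1-2\eta)s\le k\le(1-\eta)s$. Then $|\Sigma|=(\ln a)^{o(1)}$ and $m_1e^{-(1+\eta)L}=\Omega(s(\ln a)^\eta)$, so (4) is $o(1)$.

*The distribution.* Make $R=\lfloor a/\ln^3a\rfloor$ copies of every index, and call the copies *cells*. Independently for each index, declare one uniformly chosen copy *safe*. In a covering observation, the *active* cells are all copies of the indices in $E$. In a background observation, no safe cell is active, and each unsafe cell is active independently with probability

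$$p=(1-\eta)(\ln R)/m_0 .$$

Note that $|V|p\le sp\to0$.

We identify each cell with a nonzero value of an attribute, in one of two ways.

- For $C_\wedge$, and for $C_{\rm lin}$ when $a=n/s$, each cell is the value $1$ of its own Boolean attribute. This uses $k|\Sigma|R\le n$ attributes.
- In the other cases, let $V=\{1,\dots,|V|\}$. The $r$th copy of $(i,v,x)$ is the value $v$ of a linear attribute $A_{i,x,r}$. This uses $D|\Sigma|R\le\eta a\le n$ attributes.

An attribute *displays* its least active cell, and has value $0$ if it has none. Unused attributes are $0$. By (a), a covering observation displays all its active cells.

Covering observations are negative and background observations are positive. For $C_\vee$ we reverse the labels, and the rest of the proof refers to the complements of the target and hypothesis.

Now suppose the formula is satisfiable. Let the target reject exactly the instances that display the safe copy of one of the $k$ indices in (b). It labels all observations correctly. Its size is $k$ in the Boolean encoding and for $C_\vee$. In the remaining case $a\le s$, and excluding $j$ values of a linear attribute takes at most $j+1$ intervals. The size is then at most $k+\eta a\le s$. So with probability at least $1-\delta$, the run on $m$ observations returns a consistent hypothesis $h$ with error at most $\epsilon$.

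*The family named by $h$.* The hypothesis permits some set of values for each attribute, and accepts the product of these sets. If it forbids $0$ for some attribute, its error is at least $(1-\eta)(1-|V|p)>\epsilon$. Otherwise it rejects exactly the observations that display a forbidden cell. Let $h$ name the family $F$ of indices having a forbidden copy. By consistency, $F$ meets every sampled $E$. It remains to bound $|F|$.

*The learner cannot find the safe cells.* Call a cell a *survivor* if it is active in none of the background observations among the first $m$. Condition on the types and active sets of these $m$ observations and on the learner's coins. This determines $h$. All choices of one safe survivor per index give the data the same likelihood. Hence the safe copy of each index is uniform among its survivors.

For every index in $F$, pick its first forbidden copy. If the index has $Z$ survivors, the pick is safe with conditional probability at most $1/Z$. Given only the types, $Z-1$ is binomial with $R-1$ trials and success probability

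$$q\ge(1-p)^{m_0}\ge R^{-1+\eta/2}.$$

Thus $\mathbf E[1/Z]\le1/(Rq)\le R^{-\eta/2}$. Summing over all indices, the expected number of safe picks is at most $k|\Sigma|R^{-\eta/2}=o(k)$. With probability $1-o(1)$, at most $k$ picks are safe.

*The error.* Suppose this happens and $|F|>kL$. Then $h$ forbids at least $k(L-1)$ unsafe cells. A background observation displays each of them with probability at least $p(1-p)^{|V|}=(1-o(1))p$. These events are disjoint within an attribute, and different attributes are independent. The error of $h$ is therefore at least

$$(1-\eta)\big(1-e^{-(1-o(1))pkL}\big),\qquad\text{where}\quad pkL\ge\frac{1-5\eta}{1-\gamma}\,\lambda-o(1).$$

By (5) this exceeds $\epsilon$. So the test accepts with probability at least $1-\delta-o(1)$. $\square$

## 3. Application: internal disjunction on nominal attributes

On a nominal attribute, a compound term is either *any_value* or an explicit list of accepted values. It is no longer cheap to exclude a single observation, and the cost of consistency rises to a full logarithm. In this section

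$$s^\kappa\le n=o(s)$$

for a fixed $\kappa>0$, so that $d=\Theta(s)$. The values of each attribute are the strings of $s$ bits, two of which we call $0$ and $1$. The upper bounds hold for arbitrary sets of values.

Given a sample of size $m$, let $P_A$ be the set of values that attribute $A$ takes in positive observations. Let $U_A$ be the set of positive observations whose value of $A$ occurs in no other positive observation. For a set $I$ of attributes, define

$$h_I=\bigwedge_{A\in I}(A\in P_A),\qquad S(I)=\sum_{A\in I}|P_A|,\qquad u(I)=\Big|\bigcup_{A\in I}U_A\Big| .$$

Algorithm 3 always returns some $h_I$, and it tries to keep the size $S(I)$ small. The error is governed instead by $u(I)$, a version for several attributes of Good's estimate of unseen mass [G53].

**Lemma 2.** Let $m=\Omega(s\ln s)$ and $\theta=(\ln s)^{-1/4}$. With probability $1-o(1)$, every consistent $h_I$ has error at most

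$$u(I)/m+4\theta S(I)/m+3\theta .$$

*Proof.* Fix $I$. The hypothesis $h_I$ depends only on the positive observations. Let $\nu$ be the probability of a negative observation. Condition on the labels and the positive observations. If $h_I$ accepts negative instances of total probability above $\theta$, each negative observation avoids them with probability at most $1-\theta/\nu$. Averaging over the labels, the chance that this happens with $h_I$ consistent is at most $(1-\theta)^m$.

Let $\phi$ be the probability of the positive instances that $h_I$ rejects. Choose a uniform set $Q$ of $t=\lceil\theta m\rceil$ places in the sample, and build $h'$ like $h_I$ from the observations outside $Q$. Then $h'\subseteq h_I$. Let $Y$ be the fraction of observations in $Q$ that are positive and rejected by $h'$. Hoeffding's inequality, applied with $h'$ fixed, gives

$$\Pr[Y<\phi-\theta]\le e^{-2\theta^3m}.$$

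Now fix the whole sample instead. An observation counted by $Y$ either belongs to some $U_A$ with $A\in I$, or has a listed value whose $j\ge2$ positive occurrences all lie in $Q$. Each listed value contributes at most $j(t/m)^j\le2(t/m)^2$ observations of the second kind in expectation. Hence

$$\mathbf E_QY\le u(I)/m+4\theta S(I)/m .$$

Since $0\le Y\le1$, Markov's inequality gives $Y\le\mathbf E_QY+\theta$ with probability at least $\theta/2$ over $Q$. It follows that

$$\Pr[\phi>u(I)/m+4\theta S(I)/m+2\theta]\le(2/\theta)\,e^{-2\theta^3m}.$$

As $\theta^3m/s\to\infty$, a union bound over the $2^n$ sets $I$ finishes the proof. $\square$

**Theorem 4.** On $C_{\rm nom}$, Algorithm 3 has sample size $(1+o(1))\,s\ln s/\epsilon$. The lower bound holds even for targets with a single compound term.

*Proof.* The charging argument in Theorem 2, using only the ratio $r/s$, gives $u(I)\le S(I)\le s(1+\ln m)$. Lemma 2 then gives the upper bound.

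For the lower bound, fix $\gamma\in(0,1)$. Single terms have dimension at least $s$, so by (3) we may assume

$$(1/2-\epsilon)s\le m\le(1-\gamma)s\ln s/\epsilon .$$

Fix a small $\eta>0$, and let an observation be negative with probability $\eta$. Attribute $A_0$ equals $1$ on negative observations and is uniform on $s$ other values on positive ones. The target lists these $s$ values.

Let $\sigma=\mathbf E|P_{A_0}|$. With $x=(1-\eta)m/s$, we have $\sigma\ge s(1-e^{-x})\ge sx/(1+x)$. Thus $\sigma=\Omega(s)$ and $m/\sigma\le m/s+2$. Put

$$\mu=\eta(1-\eta)\sigma/m,\qquad J=\lceil(\epsilon+\eta)/\mu\rceil=O(\ln s).$$

For small $\eta$ and large $s$, these bounds give $J\mu\le\epsilon+2\eta\le1-\eta$ and $(1-\eta)^J\ge s^{-1+\gamma/2}$.

All other attributes are $0$, with the following exceptions on $A_1,\dots,A_J$.

- A negative observation has *level* $j\ge1$ with conditional probability $\eta(1-\eta)^{j-1}$. If $j\le J$, then $A_j=1$.
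- There are $J$ disjoint events, each of probability $\mu$, contained in the event that the observation is positive. On the $j$th of them, $A_j$ is a uniformly random string.

Each level up to $J$, and the union of the later levels, has expected count $\Omega(s^{\gamma/2})$. By Chebyshev's inequality, with probability $1-o(1)$ all these counts are within a factor $1+o(1)$ of their means, and also

$$|P_{A_0}|=(1+o(1))\sigma,\qquad |P_{A_j}|=(1+o(1))\eta(1-\eta)\sigma\quad(1\le j\le J).$$

With probability $1-o(1)$, each of these $J$ sets contains $0$ and not $1$.

Suppose $A_1,\dots,A_{j-1}$ have been chosen and $r$ negative observations remain. Up to factors $1+o(1)$, the gain/size ratio of $A_j$ is $r/((1-\eta)\sigma)$, and every other ratio is at most $r/\sigma$. So the algorithm chooses all of $A_1,\dots,A_J$. Their terms reject almost every random string, and the error is at least $(1-o(1))J\mu>\epsilon$. $\square$

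Algorithm 3 is misled here because it charges as much for a frequent value as for one seen only once. The next algorithm charges for values seen once. It uses randomized rounding and conditional expectations as in [R88].

*Algorithm 4. (rounding algorithm for internal disjunctive concepts)*

1. Compute $P_A$ and $U_A$ for each attribute.
2. Find numbers $x_A\ge0$ that minimize $z=\sum_A|U_A|x_A$, subject to the following constraints.

   a. $\sum_A|P_A|x_A\le s$.

   b. For every negative observation, the sum of $x_A$ over the terms $A\in P_A$ that reject it is at least $1$.
3. Put $\Lambda=\ln m+\ln\ln s$ and $\theta=(\ln s)^{-1/4}$, and let
$$\Phi(I)=u(I)/m+4\theta S(I)/m+\#\{\text{negative observations accepted by }h_I\}.$$
Consider the random set that contains each $A$ independently with probability $1-e^{-\Lambda x_A}$. Decide the attributes one at a time, each time minimizing the conditional expectation of $\Phi$. Call the resulting set $I$.
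4. If $h_I$ is consistent, return it. Otherwise return the conjunction of the terms $A\in P_A$ over all attributes.

The indicator of the attributes that the target restricts is feasible in step 2. The conditional expectations are sums of explicit products. They can be computed in polynomial time accurately enough to ensure $\Phi(I)\le\mathbf E\Phi+1/m$. The fallback in step 4 is always consistent, so the algorithm is admissible.

**Theorem 5.** On $C_{\rm nom}$, Algorithm 4 has sample size at most $(1+o(1))\,s\ln s/(e\lambda)$.

*Proof.* Fix $\gamma>0$ and let $m=\lceil(1+\gamma)s\ln s/(e\lambda)\rceil$. Suppose the target lists $s_A$ values of attribute $A$, with $\sum s_A\le s$.

Consider one listed value, and let $p$ be the probability that an observation is positive and has this value. The value occurs in exactly one positive observation with probability

$$mp(1-p)^{m-1}\le(1-1/m)^{m-1}=(1+o(1))/e .$$

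So the sum of $|U_A|$ over the target's attributes has mean at most $(1+o(1))s/e$.

Now $|U_A|$ is the number of listed values occurring in at least one positive observation, minus the number occurring in at least two. Each of these two counts is a sum of negatively correlated indicators [DR98]. Hence $|U_A|$ has standard deviation at most $\sqrt{s_A}$. Whatever the dependence between attributes, the sum has standard deviation at most $\sum\sqrt{s_A}\le\sqrt{ns}=o(s)$. Thus $z\le(1+o(1))s/e$ with probability $1-o(1)$.

Under the rounding, observation $i$ is counted in $u$ with probability $1-\exp(-\Lambda\sum_{A:\,i\in U_A}x_A)$. By concavity, the mean of $u/m$ is at most $1-e^{-\Lambda z/m}$. The expected size is at most $\Lambda s=O(m)$. Each negative observation is accepted with probability at most $e^{-\Lambda}$. Consequently

$$\Phi(I)\le1-e^{-\Lambda z/m}+o(1)\le1-e^{-\lambda/(1+\gamma)}+o(1).$$

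This is less than $\epsilon$ by a constant. In particular $\Phi(I)<1$, so $h_I$ is consistent. By Lemma 2, with probability $1-o(1)$ its error is at most $\Phi(I)+3\theta<\epsilon$. $\square$

No admissible learner does better, even if it lists values that it has not observed.

**Theorem 6.** Fix $\gamma\in(0,1)$. If an admissible learner for $C_{\rm nom}$, with $s$-bit values and $s^\kappa\le n=o(s)$, has sample size at most $(1-\gamma)\,s\ln s/(e\lambda)$ for all large $s$, then NP = RP.

*Proof.* We use the test of Section 2, with $\eta\le\kappa$ satisfying (5). Let $m_0$ be the stated bound, rounded down, and put

$$m_1=\lfloor(1/2-\epsilon)s\rfloor,\qquad L=(1-2\eta)\ln s .$$

By (3), the learner's sample size $m$ lies between $m_1$ and $m_0$. Take $s$ to be a fixed power of $N$ so large that Lemma 1 gives $k|\Sigma|\le s^{\eta/2}$. Since $m_1e^{-(1+\eta)L}=\Omega(s^\eta)$, the bound (4) is $o(1)$.

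Use one attribute for each index, and keep the remaining attributes at $0$. Give each index $\ell=\lfloor s/k\rfloor-1$ *secrets*, all of them independent uniform strings. With probability $1-o(1)$, the secrets are distinct and differ from $0$ and $1$.

A covering observation is negative. It has value $1$ on the indices in $E$ and $0$ elsewhere. A background observation is positive. In it, independently for each index, the attribute takes each of its secrets with probability $1/m_0$, and is $0$ otherwise. Note that $\ell/m_0\to0$. A hypothesis names the family $F$ of indices whose attributes it restricts to a list.

Suppose the formula is satisfiable. For each of the $k$ indices in Lemma 1(b), let the target list $0$ and the secrets of that index. This target has size at most $s$ and labels the observations correctly. So with probability at least $1-\delta-o(1)$, the run on $m$ observations returns a consistent $h$ with error at most $\epsilon$.

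Every term of such an $h$ accepts $0$, since otherwise its error would be at least $(1-\eta)(1-\ell/m_0)>\epsilon$. By consistency, $F$ therefore meets every sampled $E$.

A given secret is never drawn in the first $m$ observations with probability at least $(1-1/m_0)^{m_0}=(1-o(1))/e$. Within one attribute these events are negatively correlated. Since $k|\Sigma|/\ell\to0$, Chebyshev's inequality shows that, with probability $1-o(1)$, every index has at least $(1-\eta)\ell/e$ undrawn secrets.

Given which secrets were drawn and their values, the undrawn ones are uniform strings independent of $h$. The learner can list only polynomially many of the $2^s$ strings. So with probability $1-o(1)$ it lists no undrawn secret.

Each attribute in $F$ then rejects a background observation with probability at least $(1-\eta)\ell/(em_0)$, independently of the others. If $|F|>kL$, the error is at least

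$$(1-\eta)\left(1-\exp\Big(-\frac{(1-\eta)k\ell L}{em_0}\Big)\right).$$

Since $k\ell=(1-o(1))s$, the fraction in the exponent is at least $(1-3\eta)\lambda/(1-\gamma)-o(1)$. By (5) the error exceeds $\epsilon$. Hence the test accepts with probability at least $1-\delta-o(1)$. $\square$

## 4. Extensions

1. *Giving up efficiency or consistency.* In the ranges treated above, either concession reduces the sample size to $O(d)$.

Exhaustive search finds a consistent hypothesis of size at most $s$. Alternatively, stop the greedy algorithm once at most $\epsilon m/2$ observations remain uncovered. The steps before the last cost at most $s\ln(2/\epsilon)$ in total, and the last costs at most $s$. In both cases Theorem 1 shows that the hypothesis lies in a class of dimension $O(d)$. Uniform convergence [VC71] gives the claim, with a constant depending on $\epsilon$ and $\delta$.

2. *Nearly consistent learners.* Fix $0<\beta\le1$. Allow the learner to misclassify a fraction $\tau$ of its sample, where $\tau=(\ln a)^{-\beta}$ in Theorem 3 and $\tau=s^{-\beta}$ in Theorem 6. Both lower bounds still hold after multiplication by $\beta$.

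To see this, multiply $L$ and $m_0$ by $\beta$. Accept the run on $m$ observations if it names at most $kL$ indices and these miss at most $\tau m$ of its sets $E$. The satisfiable case is unchanged. In the unsatisfiable case, a fixed family has at least $\eta m\tau^{1-\eta}\ge2\tau m$ misses in expectation. By Chernoff's bound it passes with probability at most $\exp(-\eta m\tau^{1-\eta}/8)$. This survives a union bound over all families and all $m$.

3. *Many irrelevant attributes.* The condition $n\le s^{O(1)}$ in Theorem 3 serves only to bound the running time and to ensure $L\le\ln^2N$. For $n\le\exp(s^{o(1)})$, the same proof shows that beating the bound would put 3SAT in randomized time $\exp(N^{o(1)})$.

## Conclusion

Assuming NP $\ne$ RP, the trade-off suggested in [H86] occurs in the concept classes studied there, even at fixed error. A learner that is efficient, consistent and confined to the form of the target needs more observations than the dimension predicts, by an unbounded factor. In the ranges we have treated, this factor has order $\ln\ln a$ for pure concepts and for internal disjunction on linear attributes. It has order $\ln s$ for internal disjunction on nominal attributes with many values. Some questions remain.

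1. What is the cost of consistency for internal disjunction on trees of arbitrary depth, or on nominal attributes with few enough values to list them all?
2. Does Theorem 3 keep its constant when $s$ grows arbitrarily slowly with $n$, under an assumption from parameterized complexity?
3. Can a one-pass learner that stores little more than its hypothesis attain the bound of Theorem 5?
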